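# Which High-Dimensional Hypotheses Can Be Tested Without Blind Spots?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock and Preinerstorfer (2019) showed that, in regular models of diverging dimension, every test of a point null with asymptotic size below one can be improved by the power enhancement principle of Fan et al. (2015). We ask which other null hypotheses have this property. Define the *order* of a closed null set as the largest number of coordinates that a projection onto it can change. For Gaussian models with well-conditioned covariance, we obtain a dichotomy that covers all closed null sets and all growth rates of the dimension. If the order is bounded, the likelihood ratio test with a fixed chi-square critical value controls size and *cannot* be enhanced. If the order is unbounded, there is a coordinatewise parameterization of the mean under which *every* test with asymptotic size below one can be enhanced. For hypotheses about signs and zeros, the parameterization is irrelevant. The positive result fails without the covariance condition. It extends to uniformly locally asymptotically normal models of slowly growing dimension.

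## 1 Introduction

The power enhancement principle of Fan et al. (2015) adds to a given test a second one, which has vanishing size and detects alternatives that the first one misses. Kock and Preinerstorfer (2019), henceforth KP, investigated when this can be done for the hypothesis $\theta=0$. In fixed dimension there usually is an *asymptotically unenhanceable* test. It is consistent against everything that any test of vanishing size detects. In the high-dimensional regimes studied by KP there is none, so that every test has removable "blind spots".

For a point null, the number of parameters equals the number of restrictions. Many hypotheses do not tie the two together. A researcher may wish to establish that a treatment helps in all of many subgroups, that it beats all of many competitors, or that a sequence of coefficients is strictly concave. The null then says that this conclusion fails somewhere. It involves every parameter and is typically not convex. This suggests two questions:

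- Which property of a high-dimensional null hypothesis makes blind spots unavoidable?
- When they can be avoided, which test avoids them?

The answer depends on the *order* of the null: the largest number of coordinates in which a point can differ from a nearest null point. The point null has order $d$, while the three nulls just mentioned have orders one, two and three.

In Gaussian models with well-conditioned covariance, we show that the likelihood ratio statistic for a null of order at most $k$ is stochastically dominated by $\chi^2_k$. We also compare it with every competing test at every alternative, with constants free of the dimension (cf. Theorem 5.2). It follows that the likelihood ratio test is unenhanceable whenever the order is bounded, however fast the dimension grows. Conversely, unbounded order reproduces the obstruction found by KP, if necessary after a change of parameterization (cf. Theorem 5.3). Theorem 5.4 carries the positive result beyond Gaussian models.

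The positive result rests on a strengthening of the negative one. If $\nu$ has vanishing size and detects $\theta$, then $1-\nu$ is a test of the *point* null $\{\theta\}$ that detects every element of the original null. The original null must therefore avoid the blind spots of $1-\nu$. We locate enough of these blind spots (cf. Proposition 5.1) to conclude that the null is far from the observation. That is exactly when the likelihood ratio test rejects.

### 1.1 An illustration in the Gaussian location model

Let $X\sim N_d(\theta,I_d)$. Write $\Phi$ for the standard normal distribution function and $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$. Consider the null that at least $k$ coordinates of $\theta$ vanish. The case $k=d$ is the problem of KP. The case $k=1$ is elementary, and we use it only to show the mechanism. There the likelihood ratio test rejects if $\min_i|X_i|>z_{\alpha/2}$.

Let $\nu$ have size at most $\varepsilon<1/4$ and type II error $\beta\le 1/4$ at $\theta$. Put
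$$g_i(x)=E_\theta(1-\nu\mid X_i=x),\qquad B_i=\{g_i\ge1/2\}.$$
Setting $\theta_i$ to zero produces a null point and does not change $g_i$. So $B_i$ has $N(0,1)$-probability at least $1-2\varepsilon$, and the Neyman–Pearson lemma gives
$$P_\theta(X_i\in B_i)\ge\Phi(z_{2\varepsilon}-|\theta_i|)\ge P_\theta(|X_i|\le z_{2\varepsilon}).$$
By Bessel's inequality, the variances of the $g_i(X_i)$ sum to at most $\beta$. Chebyshev's inequality now yields
$$P_\theta\big(\min_i|X_i|\le z_{2\varepsilon}\big)\le16\beta .$$
Thus the likelihood ratio test is consistent whenever some test of vanishing size is, whatever $d$ may be.

Theorem 5.3 shows that, in this family of hypotheses, an unenhanceable test of asymptotic size below one exists if and only if $k$ stays bounded. The argument above, however, uses independence and a null made of restrictions on single coordinates. The general case has neither feature.

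### 1.2 Related literature

Kock and Preinerstorfer (2023, 2024) continue the study of the point null. They construct a test dominating all $p$-norm tests, and they bound the volume of the alternatives at which the likelihood ratio test can be improved. We are not aware of a characterization of the null hypotheses that admit an unenhanceable test.

Unions of null hypotheses have a long history, cf. Lehmann (1952) and Berger (1982). The usual intersection–union tests have optimality properties among *monotone* tests (Laska and Meisner, 1989), but uniformly more powerful tests exist (Berger, 1989). Closest to our question is Wang and Owen (2019). For partial conjunction hypotheses such as those of Section 1.1, they study admissibility among monotone tests and prove inadmissibility among all tests. In a two-dimensional example they observe that the gain occurs only where power is low. Our comparison is with all tests, is uniform in the dimension, and covers nulls that are not unions of low-dimensional restrictions.

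Minimax separation rates for composite Gaussian hypotheses are derived in, e.g., Carpentier and Verzelen (2019) and Wei et al. (2019). Such results concern the worst alternative at a given distance. Unenhanceability concerns each sequence of alternatives separately.

Several of our tools are borrowed. Lower bounds use the mixture method of Ingster and Suslina (2003), as in KP. Proposition 5.1 uses a version of the decomposition of Hoeffding (1948), which we control under correlation through second quantization. The size bound is a Bessel comparison argument; Klartag (2018) proves a bound of the same form for complex-analytic sets by another method. Lemma 7.2 is in the spirit of the mean value inequalities of Clarke and Ledyaev (1994). Example 2 exploits the difficulty of estimating an $L_1$-norm, established by Lepski et al. (1999).

## 2 Framework

As in KP, we consider experiments $\{P_{n,d,\theta}:\theta\in\mathbb R^d\}$, indexed by sample size and dimension, along a sequence $d=d(n)$. Indices are dropped when no confusion can arise. A *hypothesis* is a non-empty closed subset of $\mathbb R^d$, and we test
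$$\theta\in H_n\quad\text{against}\quad\theta\in\mathbb R^{d(n)}\setminus H_n .$$
The size of a test $\varphi_n$ is $\sup_{\eta\in H_n}E_\eta\varphi_n$. Its asymptotic size is the limit superior of these numbers.

Except in Section 5.3, the observation is
$$X\sim N_d(\psi(\theta),\Sigma),\qquad \psi(\theta)=(\psi_1(\theta_1),\dots,\psi_d(\theta_d))', \tag{2.1}$$
where each $\psi_i$ is a smooth increasing diffeomorphism of $\mathbb R$. We call $\psi$ a *link*. The link and $\Sigma$ are known and may depend on $n$. The location model of KP has $\psi(\theta)=\sqrt n\,\theta$ and $\Sigma=I_d$.

**Assumption 1.** There is a $\lambda\in(0,1]$, not depending on $n$, such that all eigenvalues of $\Sigma$ lie in $[\lambda,1]$.

Links absorb a rescaling of the coordinates. The assumption therefore only asks that the correlation matrix have a bounded condition number.

Write $\|\cdot\|$ for the Euclidean norm and $\|x\|_\Sigma^2=x'\Sigma^{-1}x$. The corresponding distances are $\operatorname{dist}$ and $\operatorname{dist}_\Sigma$. Twice the log-likelihood ratio statistic for $H$ equals $W^2$, where
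$$W=\operatorname{dist}_\Sigma(X,\psi(H)).$$

**Example 1 (Linear regression).** Let $y=\mathsf X\theta+u$ with $u\sim N_n(0,\sigma^2I_n)$, where $\mathsf X$ is a fixed matrix of rank $d<n$. For known $\sigma$ the least squares estimator is sufficient. After rescaling, it satisfies (2.1) and Assumption 1 provided that $\mathsf X'\mathsf X$ has a bounded condition number.

## 3 Asymptotic enhanceability

The following is Definition 3.1 of KP, with size now taken over a composite null.

**Definition 3.1.** A sequence $\theta_n$ is *distinguishable* if there are tests $\nu_n$ of asymptotic size zero with $E_{\theta_n}\nu_n\to1$. A sequence of tests $\varphi_n$ is *asymptotically enhanceable* if $\liminf_nE_{\theta_n}\varphi_n<1$ for some distinguishable sequence $\theta_n$.

In that case $\min(\varphi_n+\nu_n,1)$ keeps the asymptotic size of $\varphi_n$, loses power nowhere, and is consistent against $\theta_n$.

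## 4 Main question

For a point null in fixed dimension, KP obtain unenhanceable tests by showing that the alternatives they miss are contiguous to the null along a subsequence. This reasoning is not available here. In Section 1.1, take $k=1$ and $\theta=(a,\dots,a)'$ with $a>0$. The distance to the null is $a$, yet the likelihood ratio test is inconsistent for $a=\sqrt{\log d}$. These alternatives are contiguous to no sequence of null points. What has to be shown is that they cannot be separated from all null points at once. We thus ask:

> *For which sequences of hypotheses $H_n$ is there an asymptotically unenhanceable test of asymptotic size below one?*

## 5 Asymptotic enhanceability and the order of a hypothesis

**Definition 5.1.** The *order* $k(H)$ of a hypothesis $H$ is the largest number of non-zero coordinates of $x-\pi$, where $x\in\mathbb R^d$ and $\pi$ is a point of $H$ nearest to $x$ in the Euclidean norm.

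The order is also the largest number of non-zero entries that the score can have at a restricted maximum likelihood estimate. This holds for any link and any covariance matrix (cf. Lemma 7.1).

We call $H$ a *sign hypothesis* if membership in $H$ depends only on which coordinates are negative, zero or positive.

### 5.1 Examples

*Unions of local restrictions.* Suppose $H=\bigcup_{|S|\le k}\{\theta:\theta_S\in H_S\}$ with arbitrary closed sets $H_S\subseteq\mathbb R^S$. Then $k(H)\le k$. This covers the following alternatives.

| Alternative | Order of the null |
|---|---|
| All $\theta_i$ are positive, or all lie strictly within an equivalence margin | 1 |
| $\theta_1$ is the unique maximum, or $\theta$ is strictly increasing | 2 |
| The sequence $\theta_1,\dots,\theta_d$ is strictly concave | 3 |
| A two-way array $\theta$ is strictly supermodular | 4 |

*Zero restrictions.* Let $H=\bigcup_{S\in\mathcal S}\{\theta_S=0\}$, where no member of $\mathcal S$ contains another. This is a sign hypothesis of order $\max_{S\in\mathcal S}|S|$. To attain $|S|$, project a point with small positive entries on $S$ and large entries elsewhere. The same holds with $\theta_S\le0$ in place of $\theta_S=0$.

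*Global restrictions.* The sign hypothesis $\prod_i\theta_i\le0$ has order one, although it is not a union of restrictions on fewer than $d$ coordinates.

### 5.2 Gaussian models with arbitrary $d(n)$

We first locate blind spots of tests of a point null. For $\xi\sim N_d(0,\Sigma)$ and $S\subseteq\{1,\dots,d\}$, let
$$\xi^S=E(\xi\mid\xi_S)=\Sigma_{\cdot S}\Sigma_{SS}^{-1}\xi_S,\qquad \xi^\emptyset=0 .$$
For $\Sigma=I_d$, this is $\xi$ with the coordinates outside $S$ set to zero.

**Proposition 5.1.** *For $k\in\mathbb N$ and $\lambda\in(0,1]$ there are $\delta\in(0,1/2)$ and $C_0<\infty$ with the following property. Let $d$ be arbitrary and let $\Sigma$ satisfy Assumption 1. Let $h:\mathbb R^d\to[0,1]$ be a test, with power function $u(\mu)=Eh(\mu+\xi)$. Then*
$$P\Big(\max_{|S|\le k}u(\xi^S)>1-\delta\Big)\le C_0\,u(0).$$

The Gaussian argument in KP finds a blind spot on one coordinate axis. For tests of vanishing size, Proposition 5.1 says that with high probability *all* $k$-coordinate pieces of a noise vector are blind spots. This is the main ingredient of the next result.

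**Theorem 5.2.** *For $k\in\mathbb N$ and $\lambda\in(0,1]$ there is a $C<\infty$ such that the following holds in every model (2.1) satisfying Assumption 1, and for every hypothesis with $k(H)\le k$.*

1. *For all $\eta\in H$ and $c\ge0$, we have $P_\eta(W^2>c)\le P(\chi^2_k>c)$. This part holds for every positive definite $\Sigma$.*
2. *For every test $\nu$ of size at most $\varepsilon\in(0,1)$ and every $\theta\in\mathbb R^d$,*
$$P_\theta(W<z_\varepsilon-C)\le C\,(1-E_\theta\nu).$$

The test $\nu$ in Part 2 may be designed with knowledge of $\theta$. We can now answer the question of Section 4. Let $\chi^2_{k,1-\alpha}$ be the $1-\alpha$ quantile of $\chi^2_k$.

**Theorem 5.3.** *Let $d(n)$ be arbitrary, let $\Sigma_n$ satisfy Assumption 1, and let $H_n\ne\mathbb R^{d(n)}$ be hypotheses.*

1. *Suppose $k(H_n)\le k$ for all $n$. For all links and all $\alpha\in(0,1)$, the likelihood ratio test $\mathbf 1\{W_n^2>\chi^2_{k,1-\alpha}\}$ has size at most $\alpha$ and is not asymptotically enhanceable. Moreover, $\theta_n$ is distinguishable if and only if $W_n\to\infty$ in $P_{\theta_n}$-probability.*
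2. *Suppose $\sup_nk(H_n)=\infty$. There are links under which every sequence of tests of asymptotic size below one is asymptotically enhanceable. If the $H_n$ are sign hypotheses, this is true under all links.*

Two consequences deserve emphasis.

- For sign hypotheses in the ordinary location model, bounded order is necessary and sufficient for a test without blind spots to exist. The number of parameters plays no role.
- When the order is bounded, the likelihood ratio test can be very conservative. Nevertheless, no test of vanishing size is consistent against an alternative that it misses.

For general hypotheses, the choice of links in Part 2 cannot be avoided. The hyperplane $\sum_i\theta_i=0$ has order $d$, but under the identity link a rotation turns it into a hypothesis of order one. Theorem 5.3 shows that this depends on the link being well suited to the hypothesis.

**Example 1 continued.** Let $\mathsf X'\mathsf X$ have a bounded condition number, let $\sigma$ be unknown, and let $k(H_n)\le k$. Write $\hat\sigma^2$ for the usual unbiased variance estimator. Reject if imposing $H_n$ raises the residual sum of squares by more than $k\hat\sigma^2$ times the $1-\alpha$ quantile of $F_{k,n-d}$.

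The increase equals $\sigma^2W^2$ and is independent of $\hat\sigma^2$, so the size is at most $\alpha$ by Theorem 5.2. A sequence that is distinguishable for unknown $\sigma$ is also distinguishable for known $\sigma$. The quantiles are bounded and $\hat\sigma/\sigma=O_P(1)$, so this test is unenhanceable.

Assumption 1 cannot be dropped from Part 1, even for a sign hypothesis of order one.

**Example 2.** Let $m=m(n)\to\infty$, arbitrarily slowly, and let $d=2^m$. Let $A$ be the $d\times m$ matrix with rows $s'/\sqrt m$ for $s\in\{-1,1\}^m$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of its range. Take the identity link and
$$\Sigma=AA'+\Pi/d,\qquad H=\{\theta:\min_s\theta_s\le0\}.$$
Then every sequence of tests of asymptotic size below one is asymptotically enhanceable; see Section 7.5.

### 5.3 Locally asymptotically normal models with slowly diverging $d(n)$

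We return to a general array of experiments. Like the marginal LAN condition of KP, the next assumption involves limits for fixed $d$ only. It is uniform in the parameter because the null is composite.

**Assumption 2.** There are $s_n>0$, $\lambda\in(0,1]$ and estimators $\hat\theta_{n,d}$ with the following property. For every fixed $d$ and every sequence $\theta_n\in\mathbb R^d$, put $Y_n=s_n(\hat\theta_{n,d}-\theta_n)$. Then there are symmetric matrices $\Sigma_n$ with eigenvalues in $[\lambda,1]$ such that, under $P_{n,d,\theta_n}$, we have $\Sigma_n^{-1/2}Y_n\Rightarrow N_d(0,I_d)$ and
$$\log\frac{dP_{n,d,\theta_n+h_n/s_n}}{dP_{n,d,\theta_n}}=h_n'\Sigma_n^{-1}Y_n-\tfrac12h_n'\Sigma_n^{-1}h_n+o_P(1)$$
for every bounded sequence $h_n$.

One instance is linear regression with logistic errors, under the fixed-design conditions of KP (Section 5.1) and with limiting Gram matrices whose spectra lie in a fixed compact subset of $(0,\infty)$. Equivariance of the maximum likelihood estimator reduces the assumption to the classical case $\theta_n=0$.

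**Theorem 5.4.** *Let Assumption 2 hold, and fix $k\in\mathbb N$ and $\alpha\in(0,1)$. There is a non-decreasing unbounded sequence $p(n)$ such that the following holds whenever $d(n)\to\infty$, $d(n)\le p(n)$ and $k(H_n)\le k$. With $\hat W_n=s_n\operatorname{dist}(\hat\theta_{n,d(n)},H_n)$, the test $\mathbf 1\{\hat W_n^2>\chi^2_{k,1-\alpha}\}$ has asymptotic size at most $\alpha$ and is not asymptotically enhanceable.*

Slow growth is also the regime in which Theorem 5.2 of KP makes every test of the point null with asymptotic size below one enhanceable.

## 6 Conclusion

Whether blind spots can be avoided depends on the order of the null hypothesis. At bounded order, the likelihood ratio test leaves nothing for the power enhancement principle to remove. At unbounded order, no such guarantee holds across parameterizations, and for sign hypotheses it holds under none.

These are statements about consistency. They do not exclude gains at alternatives where power stays below one, and we have not optimized the constant in Theorem 5.2. Outside Gaussian models, our result is limited to slowly growing dimension.

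## 7 Appendix

We use four known facts.

**(F1) Complete class** (Birnbaum, 1955; Matthes and Truax, 1967). Let $X\sim N_d(\mu,\Sigma)$. For every test $\nu$ and every $\theta$ there is a closed convex set $A$, possibly empty, such that $P_\mu(X\in A)\le E_\mu\nu$ for all $\mu$, with equality at $\mu=\theta$.

**(F2) Log-concavity** (Prékopa, 1973). For convex $A$, the function $\mu\mapsto P_\mu(X\in A)$ is log-concave.

**(F3) Second quantization** (Janson, 1997, Chapter 4). The Hermite expansion identifies complex $L^2(N_d(0,I_d))$ with the orthogonal sum of the symmetric tensor powers of $\mathbb C^d$. If $K$ is a complex matrix of operator norm at most one, then $\Gamma(K)=\bigoplus_{j\ge0}K^{\otimes j}$ is a contraction. If $K$ is also real and symmetric, then
$$\Gamma(K)f(z)=Ef\big(Kz+(I-K^2)^{1/2}Z\big),\qquad Z\sim N_d(0,I_d).$$

**(F4) Alexandrov's theorem** (Evans and Gariepy, 1992, Sections 6.3–6.4; Villani, 2009, Theorem 14.25). The gradient of a finite concave function is, relative to its domain, differentiable almost everywhere. This derivative is the density of the absolutely continuous part of the distributional Hessian, which is a negative semidefinite matrix-valued measure.

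### 7.1 Two properties of the order

**Lemma 7.1.** *For any positive definite $\Sigma$, the order $k(H)$ is the largest number of non-zero coordinates of $\Sigma^{-1}(x-\pi)$, where $x\in\mathbb R^d$ and $\pi\in H$ is nearest to $x$ in $\|\cdot\|_\Sigma$. Furthermore, $k(\psi(H))=k(H)$ for every link.*

*Proof.* Call $\ell$ a proximal normal at $\pi\in H$ if, for some $b>0$,
$$\ell'(\eta-\pi)\le b\|\eta-\pi\|^2\quad\text{for all }\eta\in H. \tag{7.1}$$
A point $\pi\in H$ is nearest to $\pi+\Sigma\ell$ in $\|\cdot\|_\Sigma$ exactly when $2\ell'(\eta-\pi)\le\|\eta-\pi\|_\Sigma^2$ for all $\eta\in H$. Up to positive factors, the vectors $\Sigma^{-1}(x-\pi)$ are therefore the proximal normals, whatever $\Sigma$ is. This proves the first claim.

If (7.1) holds near $\pi$, it holds on all of $H$ with a larger $b$. By Taylor's formula, a proximal normal $\ell$ of $\psi(H)$ at $\psi(\pi)$ thus gives the proximal normal $(\psi_i'(\pi_i)\ell_i)_i$ of $H$ at $\pi$. The two vectors have the same support. The same argument applies to $\psi^{-1}$. ∎

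**Lemma 7.2.** *Let $k(H)\le k$, let $K$ be compact and convex, and let $y\in\mathbb R^d$. Suppose that for every $S$ with $|S|\le k$ some point of $K$ agrees with $y$ on $S$. Then $\operatorname{dist}_\Sigma(y,H)\ge\operatorname{dist}_\Sigma(K,H)$.*

*Proof.* Put $K_t=(1-t)K+ty$, $f(t)=\operatorname{dist}_\Sigma(K_t,H)^2$ and $D=\max_{p\in K}\|p-y\|_\Sigma$. Fix $0\le s<t\le1$, and let $x\in K_t$ and $\pi\in H$ attain $f(t)$.

By Lemma 7.1, $\Sigma^{-1}(x-\pi)$ is supported on a set $S$ with $|S|\le k$. Choose $p\in K$ agreeing with $y$ on $S$. Then $(p-y)'\Sigma^{-1}(x-\pi)=0$. By convexity, $x+(t-s)(p-y)\in K_s$. Hence
$$f(s)\le f(t)+(t-s)^2D^2 .$$
Summing over $j$ equal subintervals of $[0,1]$ gives $f(0)\le f(1)+D^2/j$. Let $j\to\infty$. ∎

### 7.2 Proof of Proposition 5.1

All index sets $S,T,U$ below have at most $k$ elements. Let $p_S$ be the density of $\xi_S$, and put $g_S(x)=E(h(\xi)\mid\xi_S=x)$, with $g_\emptyset=u(0)$. Since $\xi-\xi^S$ is independent of $\xi_S$,
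$$u(\Sigma_{\cdot S}\Sigma_{SS}^{-1}x)=\int g_S(z)\,p_S(z-x)\,dz. \tag{7.2}$$
For $w\ge1$ define the smoothed version $g_{U,w}(x)=Eg_U(Rx+\zeta)$, where
$$R=w\Sigma_{UU}(I+w\Sigma_{UU})^{-1},\qquad \zeta\sim N\big(0,\Sigma_{UU}(I-R^2)\big),$$
and $g_{\emptyset,w}=u(0)$. For $x\in\mathbb R^T$ set
$$D_T(x)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g_U(x_U),\qquad D_{T,w}(x)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g_{U,w}(x_U).$$

Under independence, the $D_T$ are the orthogonal Hoeffding components of $h$. Step 1 supplies a substitute for orthogonality, at a cost polynomial in $w$. Step 2 gains an exponential factor that pays for this cost.

#### 7.2.1 Step 1: A Bessel inequality under correlation

We claim that
$$\sum_{|T|\le k}E\,D_{T,w}(\xi_T)^2\le w^k\,u(0). \tag{7.3}$$
Write $\xi=\Sigma^{1/2}Z$ and $f(z)=h(\Sigma^{1/2}z)$, so that $\|f\|_{L^2}^2\le u(0)$. For $\tau\in\mathbb C^d$ with all $|\tau_i|<1$, define
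$$B(\tau)=\Sigma^{1/2}\operatorname{diag}\Big(\frac{\tau_i}{1-\tau_i}\Big)\Sigma^{1/2},\qquad K(\tau)=B(\tau)\big(I+B(\tau)\big)^{-1}.$$
Each $\tau_i/(1-\tau_i)$ has real part greater than $-1/2$, and the eigenvalues of $\Sigma$ are at most one. Therefore $\operatorname{Re}x^*Bx\ge-\|x\|^2/2$ for $x\in\mathbb C^d$. It follows that $I+B$ is invertible and that $\|Bx\|\le\|(I+B)x\|$. Thus $K(\tau)$ has norm at most one.

By (F3), $F(\tau)=\Gamma(K(\tau))f$ satisfies $\|F(\tau)\|_{L^2}\le\|f\|_{L^2}$. It is holomorphic on the open polydisc, being a uniform limit of finite sums of tensor powers. Expand it as $F(\tau)=\sum_\beta c_\beta\tau^\beta$ over multi-indices $\beta$. Parseval's identity on tori of radius tending to one gives
$$\sum_\beta\|c_\beta\|_{L^2}^2\le u(0). \tag{7.4}$$

Put $r=w/(1+w)$ and evaluate at $\tau=r\mathbf 1_U$. Let $A$ consist of the columns of $\Sigma^{1/2}$ indexed by $U$. Then $A'Z=\xi_U$, $A'A=\Sigma_{UU}$ and $B=wAA'$. So $K$ is real and symmetric, vanishes on $\operatorname{range}(A)^\perp$, and satisfies $A'K=RA'$.

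For fixed $z$, consider $Y=Kz+(I-K^2)^{1/2}Z$. Its component in $\operatorname{range}(A)^\perp$ is standard normal and independent of $A'Y$. Also, $A'Y$ has the law of $RA'z+\zeta$. By (F3), $F(r\mathbf 1_U)$ is therefore the function $z\mapsto g_{U,w}(A'z)$. Inclusion–exclusion now gives
$$D_{T,w}(\xi_T)=\sum_{\operatorname{supp}\beta=T}r^{|\beta|}c_\beta(Z).$$
Moreover,
$$\sum_{\operatorname{supp}\beta=T}r^{2|\beta|}=\Big(\frac{r^2}{1-r^2}\Big)^{|T|}\le w^k.$$
Apply the Cauchy–Schwarz inequality, sum over $T$, and use (7.4). This proves (7.3).

#### 7.2.2 Step 2: A bounded move that raises all marginal densities

Define recursively
$$M_j=\sqrt k\,\Big[1+\lambda^{-1}\Big(\sqrt k+\sum_{l<j}M_l\Big)\Big],\qquad M=\sqrt k+\sum_{j\le k}M_j .$$
We claim that for each $x\in\mathbb R^S$ there is a $y\in\mathbb R^S$ such that every $z\in y+[-1,1]^S$ satisfies $\|z-x\|\le M$ and
$$p_T(z_T)\ge e^{\|x_T\|-M^2/(2\lambda)}\,p_T(x_T)\quad\text{for all }\emptyset\ne T\subseteq S. \tag{7.5}$$

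Number the elements of $S$ so that $|x_1|\le|x_2|\le\cdots$. Let $x^{(l)}$ be $x$ with the coordinates after the $l$-th set to zero. With the convention $0/0=0$, put
$$y=x-\sum_{l\le|S|}M_l\,\frac{x^{(l)}}{\|x^{(l)}\|}.$$
For $z$ in the cube, $b=x-z$ has norm at most $M$.

Fix $T$, let $j$ be its largest element, and let $Q=\Sigma_{TT}^{-1}$. The eigenvalues of $Q$ lie in $[1,1/\lambda]$. If $x_T\ne0$, the contributions to $b_T'Qx_T$ can be bounded as follows.

- Each term with $l>j$ is non-negative, since $x^{(l)}_T=x_T$.
- The term $l=j$ is at least $M_j\|x_T\|/\sqrt k$, since $\|x^{(j)}\|\le\sqrt k\,|x_j|\le\sqrt k\,\|x_T\|$.
- The terms with $l<j$, together with the contribution of $y-z$, sum to at least $-\lambda^{-1}(\sqrt k+\sum_{l<j}M_l)\|x_T\|$.

Hence $b_T'Qx_T\ge\|x_T\|$, which is also true if $x_T=0$. The logarithm of $p_T(z_T)/p_T(x_T)$ equals $b_T'Qx_T-b_T'Qb_T/2$, and (7.5) follows.

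#### 7.2.3 Step 3: Smoothing barely changes averages over cubes

For a function $g$ on $\mathbb R^U$, let $\bar g(y)$ be its average over $y+[-1,1]^U$. We claim that there is an $L=L(k,\lambda)\ge1$ such that
$$|\bar g_{U,w}(y)-\bar g_U(y)|\le4^{-k-1}\quad\text{whenever }w\ge L(1+\|y\|). \tag{7.6}$$
Let $V$ be uniform on $[-1,1]^U$ and independent of $\zeta$. Since $0\le g_U\le1$, the left side is at most the total variation distance between $V$ and $RV+\zeta-(I-R)y$. The condition on $w$ gives
$$\|I-R\|\le\frac1{\lambda L},\qquad\|(I-R)y\|\le\frac1{\lambda L},\qquad E\|\zeta\|^2\le\frac{2k}L .$$
In each of the dimensions $1,\dots,k$, the total variation distance between $V$ and $RV+b$ tends to zero as $(R,b)\to(I,0)$. Conditioning on $\zeta$ and taking $L$ large proves (7.6).

#### 7.2.4 Step 4: Conclusion

We take $C_0\ge4$, and so may assume $u(0)\le1/4$. On the ball of radius $M$ about zero, each $p_S$ is at least $\rho=(2\pi)^{-k/2}e^{-M^2/(2\lambda)}$. Set $\delta=\rho/4$.

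Suppose $u(\xi^S)>1-\delta$ for some $S$, which is then non-empty. Put $x=\xi_S$ and take $y$ from Step 2. By (7.2), $1-\bar g_S(y)\le\delta/\rho=1/4$. Since
$$g_S(z)=u(0)+\sum_{\emptyset\ne T\subseteq S}D_T(z_T),$$
some non-empty $T\subseteq S$ satisfies $\bar D_T(y_T)\ge2^{-k-1}$.

For $m\in\mathbb N$ let $w_m=L(M+2)m$, and consider $m=\lfloor\|x_T\|\rfloor+1$. Then $w_m\ge L(1+\|y_U\|)$ for all $U\subseteq T$. So (7.6) gives $\bar D_{T,w_m}(y_T)\ge2^{-k-2}$. By Jensen's inequality, the integral of $D_{T,w_m}^2$ over $y_T+[-1,1]^T$ is at least $4^{-k-2}$.

For $v\in\mathbb R^T$ define
$$J_{T,m}(v)=\frac1{p_T(v)}\int_{\|z-v\|\le M}D_{T,w_m}(z)^2\,p_T(z)\,dz .$$
By (7.5), we obtain $C_1e^{-m}J_{T,m}(\xi_T)\ge1$, where $C_1=4^{k+2}e^{1+M^2/(2\lambda)}$. The indicator of the event in the proposition is therefore at most
$$C_1\sum_{m\ge1}e^{-m}\sum_{1\le|T|\le k}J_{T,m}(\xi_T).$$
By Tonelli's theorem, $EJ_{T,m}(\xi_T)\le(2M)^kE\,D_{T,w_m}(\xi_T)^2$. In view of (7.3), the probability of the event is at most
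$$C_1(2M)^k\,u(0)\sum_{m\ge1}e^{-m}w_m^k .$$
The series converges, and all constants depend only on $k$ and $\lambda$. ∎

### 7.3 Proof of Theorem 5.2

By Lemma 7.1 we may replace $H$ by $\psi(H)$ and assume that the link is the identity.

#### 7.3.1 Part 1

Let $q(z)=\operatorname{dist}(z,\Sigma^{-1/2}(H-\eta))^2$. Then $q(0)=0$, and $W^2=q(Z)$ under $P_\eta$, with $Z$ standard normal. The function $q(z)-\|z\|^2$ is an infimum of affine functions and hence concave.

Wherever $q$ is differentiable, $\nabla q(z)=2(z-b)$ for a point $b$ of $\Sigma^{-1/2}(H-\eta)$ nearest to $z$. Thus $\|\nabla q\|^2=4q$. By Lemma 7.1, $\nabla q(z)$ lies in one of the finitely many subspaces
$$V_S=\{\Sigma^{1/2}\ell:\operatorname{supp}\ell\subseteq S\},\qquad|S|\le k .$$
By (F4), the pointwise Hessian exists almost everywhere and has eigenvalues at most $2$. At a density point of $\{\nabla q\in V_S\}$ where it exists, its range lies in $V_S$. It therefore has rank at most $k$, and trace at most $2k$, almost everywhere. The singular part of the Hessian is negative semidefinite. Consequently,
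$$\Delta q\le2k\quad\text{in the sense of distributions.} \tag{7.7}$$

Let $G$ be bounded, continuous and non-decreasing. Define $v(t,s)=EG(\|y+\sqrt t\,Z_k\|^2)$, where $Z_k\sim N_k(0,I_k)$ and $\|y\|^2=s$. For $t>0$,
$$v(t,s)=\sum_{j\ge0}e^{-s/(2t)}\frac{(s/(2t))^j}{j!}\,EG(t\chi^2_{k+2j}).$$
This shows that $v_s\ge0$, and that $v_s$ and $v_{ss}$ are bounded when $t$ is bounded away from zero. The heat equation in $\mathbb R^k$ reads $v_t=kv_s+2sv_{ss}$.

Let $\gamma_t$ be the density of $N_d(0,tI_d)$, and put $e(t)=Ev(1-t,q(\sqrt t\,Z))$. This function is continuous on $[0,1]$. For $0<t<1$, with all derivatives of $v$ evaluated at $(1-t,q)$,
$$\begin{aligned}
e'(t)&=-\int v_t\gamma_t-\frac12\int v_s\,\nabla q\cdot\nabla\gamma_t\\
&=-\int v_t\gamma_t+\frac12\int v_{ss}\|\nabla q\|^2\gamma_t-\frac12\int\nabla q\cdot\nabla(v_s\gamma_t)\\
&\le\int(-v_t+2qv_{ss}+kv_s)\,\gamma_t=0 .
\end{aligned}$$
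The inequality applies (7.7) to the non-negative, locally Lipschitz function $v_s\gamma_t$. Truncation and mollification justify this, since that function and its gradient have Gaussian decay while $\nabla q$ grows at most linearly.

Hence $EG(W^2)=e(1)\le e(0)=EG(\chi^2_k)$, which is the asserted stochastic domination.

#### 7.3.2 Part 2

Write $X=\theta+\xi$. Take the convex set $A$ from (F1), and put $a(\mu)=P_\mu(X\in A)$. Then $a(\theta)=E_\theta\nu$, and $a\le\varepsilon$ on $H$.

Apply Proposition 5.1 to $h(x)=\mathbf 1\{\theta+x\notin A\}$. Outside an event of probability at most $C_0(1-E_\theta\nu)$, we have $a(\theta+\xi^S)\ge\delta$ for all $|S|\le k$. By (F2), $a\ge\delta$ then holds on the convex hull $K$ of these points.

For $p\in K$ and $\eta\in H$, the Neyman–Pearson lemma gives
$$\delta\le a(p)\le\Phi(\|p-\eta\|_\Sigma-z_\varepsilon).$$
So $\operatorname{dist}_\Sigma(K,H)\ge z_\varepsilon-z_\delta$. The point $\theta+\xi^S$ agrees with $X$ on $S$. Lemma 7.2 therefore yields $W\ge z_\varepsilon-z_\delta$. Take $C=\max(C_0,z_\delta)$. ∎

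### 7.4 Proof of Theorem 5.3

*Part 1.* The size bound is Part 1 of Theorem 5.2. If $\theta_n$ is distinguishable, Part 2 of that theorem applies with $\varepsilon_n\to0$ and $E_{\theta_n}\nu_n\to1$. Then $W_n\to\infty$ in probability, and the likelihood ratio test is consistent.

Conversely, suppose $W_n\to\infty$ in probability. Choose $c_n\to\infty$ with $P_{\theta_n}(W_n>c_n)\to1$. The tests $\mathbf 1\{W_n>c_n\}$ have asymptotic size zero by Theorem 5.2.

*Part 2.* Put $m_n=k(H_n)\ge1$. Choose $a_n\ge2$ with $a_n\to\infty$ such that
$$a_n^2\le(\lambda/4)\log m_n\quad\text{for infinitely many }n. \tag{7.8}$$
Fix $n$, and set $D=2a+\sqrt{2\log(2d)}$.

We first construct the link. Take $x$ and a Euclidean nearest point $\pi\in H$ that differ exactly on a set $I$ of $m$ coordinates. After reflecting coordinates of both $\theta$ and $X$, we may assume $x_i>\pi_i$ for $i\in I$. The box $Q=\prod_j[\pi_j,x_j]$ meets $H$ only in $\pi$, because all its other points are closer to $x$.

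Let $t_i=(\pi_i+x_i)/2$. The compact set
$$Q_+=\{\theta\in Q:\theta_i\ge t_i\text{ for some }i\in I\}$$
is disjoint from $H$. Choose $\epsilon>0$ smaller than its distance from $H$ in the supremum norm. Take any link with
$$\begin{aligned}
&\psi_j(\pi_j-\epsilon)=-2D,\quad\psi_j(\pi_j)=0&&\text{for all }j,\\
&\psi_i(t_i)=1,\quad\psi_i(x_i)=2D&&\text{for }i\in I,\\
&\psi_j(\pi_j+\epsilon)=2D&&\text{for }j\notin I.
\end{aligned}$$

Next we exhibit distinguishable alternatives. Let $\eta\in H$ satisfy $\|\psi(\eta)\|_\infty\le2D$. Its projection onto $Q$ is within $\epsilon$ of $\eta$ in the supremum norm, and so lies outside $Q_+$. Hence $\psi_i(\eta_i)<1$ for all $i\in I$. For each $i\in I$, the test
$$\nu_i=\mathbf 1\{X_i>a/2,\ \|X\|_\infty\le D\}$$
thus has size at most $\max\{\Phi(1-a/2),\Phi(-D)\}$. Let $e_i$ be the $i$-th unit vector and $\theta^{(i)}=\psi^{-1}(ae_i)$. The power of $\nu_i$ at $\theta^{(i)}$ is at least $1-\Phi(-a/2)-e^{-a^2/2}$. So every sequence $\theta^{(i(n))}$ with $i(n)\in I$ is distinguishable.

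Finally, let $\Lambda$ be the density of $m^{-1}\sum_{i\in I}P_{\theta^{(i)}}$ with respect to $P_\pi$. The rows of $\lambda\Sigma^{-1}$ have Euclidean norm at most one. Therefore
$$E_\pi\Lambda^2-1=m^{-2}\sum_{i,j\in I}\big(e^{a^2(\Sigma^{-1})_{ij}}-1\big)\le\frac{e^{a^2/\lambda}}{m^2}\sum_{i,j\in I}\lambda|(\Sigma^{-1})_{ij}|\le\frac{e^{a^2/\lambda}}{\sqrt m}.$$
This tends to zero along the subsequence in (7.8). Given tests $\varphi_n$ of asymptotic size $\alpha<1$, let $i(n)$ minimize $E_{\theta^{(i)}}\varphi_n$ over $I$. By the Cauchy–Schwarz inequality, this power is at most $\alpha+o(1)$ along the subsequence. Hence $\varphi_n$ is asymptotically enhanceable.

For a sign hypothesis, $\psi(H)=\psi(0)+H$ for every link. All links then give the same testing problem, up to a translation of $X$. ∎

### 7.5 Verification of Example 2

Let $\phi$ be the standard normal density. Put $c=\phi(0)$, $\omega=m^{1/10}$ and $R=2cm+cm^{4/5}$. For $\mu\in\mathbb R^m$ let $\theta(\mu)=m^{-1/2}R\mathbf 1-A\mu$, so that
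$$\min_s\theta_s(\mu)=(R-\|\mu\|_1)/\sqrt m .$$
Under $\theta(\mu)$, we can write $X=m^{-1/2}R\mathbf 1-AY+\zeta$, with $Y\sim N_m(\mu,I_m)$ and an independent $\zeta\sim N_d(0,\Pi/d)$.

Draw the coordinates of $\mu$ independently, either from $\phi$ or from
$$\phi_0(t)=\phi(t)\,\frac{1-\cos\omega t}{1-e^{-\omega^2/2}} .$$
We have $\int|t|\phi(t)\,dt=2c$. Two integrations by parts give $\int|t|\phi(t)\cos(\omega t)\,dt=-(2c+o(1))\omega^{-2}$. Under both priors, $\|\mu\|_1$ has variance $O(m)$. With probability tending to one, we thus have $\theta(\mu)\in H$ under $\phi_0$, whereas under $\phi$,
$$\min_s\theta_s(\mu)\ge cm^{3/10}/2. \tag{7.9}$$

The ratio of the two marginal densities of a coordinate of $Y$ is
$$\frac{1-e^{-\omega^2/4}\cos(\omega y/2)}{1-e^{-\omega^2/2}} .$$
So the two marginal laws of $X$ are at total variation distance $O(me^{-\omega^2/4})\to0$. Any tests of asymptotic size $\alpha<1$ therefore have power at most $\alpha+o(1)$ at some points $\theta(\mu_n)$ that eventually satisfy (7.9).

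It remains to show that these points are distinguishable. Decompose $X-\theta(\mu_n)=AU+V$ and $\eta-\theta(\mu_n)=Au+v$, with $V$ and $v$ in the range of $\Pi$. Put $b=\|u\|^2+\|v\|^2$. Under $P_\eta$, the statistic $T=\|U\|^2+\|V\|^2$ has mean in $[m+b,m+b+1]$ and variance at most $2m+2+4b$.

At $\eta=\theta(\mu_n)$ we have $b=0$. The rows of $A$ are unit vectors, so for $\eta\in H$ inequality (7.9) gives $b\ge c^2m^{3/5}/8$. By Chebyshev's inequality, $\mathbf 1\{T\le m+m^{11/20}\}$ has asymptotic size zero and is consistent against $\theta(\mu_n)$. ∎

### 7.6 Proof of Theorem 5.4

Let $C$ be as in Theorem 5.2. For $j\in\mathbb N$, choose $\varepsilon_j>0$ with $z_{\varepsilon_j}-C>j/\sqrt\lambda$. We claim that, for fixed $d$ and $j$,
$$\limsup_{n\to\infty}\ \sup_{H}\ \sup_{\theta\in H}P_{n,d,\theta}(\hat W_n^2>\chi^2_{k,1-\alpha})\le\alpha, \tag{7.10}$$
$$\limsup_{n\to\infty}\ \sup_{H,\theta,\nu}\big[P_{n,d,\theta}(\hat W_n\le j)-C(1-E_{n,d,\theta}\nu)\big]\le0. \tag{7.11}$$
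Here $H$ ranges over hypotheses of order at most $k$. In (7.11), $\theta$ is arbitrary and $\nu$ has size at most $\varepsilon_j$ on $H$.

Take a subsequence, and $H_n,\theta_n,\nu_n$ along it, attaining the limit superior in question. We pass to further subsequences freely, and assume $\Sigma_n\to\Sigma$. With $\tilde H_n=s_n(H_n-\theta_n)$ we have $\hat W_n=\operatorname{dist}(Y_n,\tilde H_n)$.

If $\operatorname{dist}(0,\tilde H_n)\to\infty$, which can happen only in (7.11), then $\hat W_n\to\infty$ in probability and the claim holds. Otherwise, by the Arzelà–Ascoli theorem, we may assume that $\operatorname{dist}(\cdot,\tilde H_n)$ converges locally uniformly. The limit is $\operatorname{dist}(\cdot,\tilde H)$, where $\tilde H$ is the non-empty closed set of limits of sequences $h_n\in\tilde H_n$.

We check that $k(\tilde H)\le k$. If $\pi\in\tilde H$ is nearest to $x$, it is the unique point of $\tilde H$ nearest to $\bar x=(x+\pi)/2$. Points $\pi_n\in\tilde H_n$ nearest to $\bar x$ then converge to $\pi$. Each $\bar x-\pi_n$ has at most $k$ non-zero coordinates, so the same is true of $x-\pi$.

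Let $\xi\sim N_d(0,\Sigma)$ and $W=\operatorname{dist}_\Sigma(\xi,\tilde H)$. Then $\hat W_n\Rightarrow\operatorname{dist}(\xi,\tilde H)$, and this limit lies between $\sqrt\lambda\,W$ and $W$. In (7.10) we have $0\in\tilde H$, so that claim follows from Part 1 of Theorem 5.2 and the portmanteau theorem.

For (7.11), assume that $(\nu_n,Y_n)\Rightarrow(\nu_\infty,\xi)$ under $P_{n,d,\theta_n}$, and define the test $\nu(\xi)=E(\nu_\infty\mid\xi)$. Le Cam's third lemma gives
$$E_{n,d,\theta_n+h_n/s_n}\nu_n\to E\nu(h+\xi)\quad\text{whenever }h_n\to h .$$
Thus $\nu$ has size at most $\varepsilon_j$ on $\tilde H$. Part 2 of Theorem 5.2 yields
$$\limsup_nP_{n,d,\theta_n}(\hat W_n\le j)\le P(W\le j/\sqrt\lambda)\le C\big(1-\lim_nE_{n,d,\theta_n}\nu_n\big),$$
which proves (7.11).

Now choose $n_1<n_2<\cdots$ such that, for $n\ge n_d$, the supremum in (7.10) is at most $\alpha+1/d$ and the suprema in (7.11) are at most $1/d$ for all $j\le d$. Set $p(n)=\max\{d:n_d\le n\}$, and $p(n)=1$ for $n<n_1$.

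Let $d(n)\le p(n)$ and $d(n)\to\infty$. Then $n\ge n_{d(n)}$ eventually, so the asymptotic size is at most $\alpha$. If tests $\nu_n$ distinguish $\theta_n$, their sizes are eventually below each $\varepsilon_j$. Hence $P_{\theta_n}(\hat W_n\le j)\to0$ for every $j$, and the test is consistent against $\theta_n$. ∎
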